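# Exact Delay–Utilization Limits for Congestion Control on Markovian Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender that learns link capacity one round trip late must accept either queuing or unused capacity. Goyal, Alizadeh and Anderson bounded this trade-off for a single flow in a discrete-time model, and observed that their bound need not be tight. In the same model, we determine the achievable region exactly, at every horizon and in the long run, for every link driven by a stationary Markov state that is reported to the sender. The earlier bound is the region for a horizon of one round.

The difference can be large. Suppose capacity is multiplied in each round by an independent copy of a non-constant factor $X$ with $1\le E[1/X]<\infty$. Then finite mean delay limits utilization to exactly $E\min(1,c/X)$, where $c=X_{\min}/(1-X_{\min})$. If the support of $X$ is also an interval, we find the exact limit for senders that see only how much data was delivered. It is zero if $E\log X=0$ and $X_{\min}\le 1/2$. Finally, when $\log X$ is bounded with mean zero and capacity is confined to $[1,R]$, exceeding these limits costs delay polynomial in $R$, and we determine the exponent.

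## 1 Introduction

Congestion control acts on old information. On a wireless link, capacity may change substantially before a report of it reaches the sender. Sending too little wastes capacity, while sending too much leaves a queue that the sender cannot take back.

Goyal, Alizadeh and Anderson [5] asked how well any protocol can do in this setting. Their main result places the expected queuing delay and underutilization of every causal protocol in a convex set determined by the link statistics. They showed that the boundary of this set can be reached when capacity drops are mild, and that a threshold law minimizes discounted cost when the value function exists. They did not determine the achievable region in general.

Their bound treats each round as if its load could be chosen afresh. In fact, data sent at high capacity may still be queued after capacity has fallen many times over. In this paper we charge each unit of data for its whole stay in the queue. This makes the bound exact, and it reveals limits on utilization that a single round does not show.

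### 1.1 Key Findings

**Multiplicative I.I.D. Factors (MIF) model (§4).** Here capacity is multiplied in each round by an independent copy of $X>0$. We give the exact region for every distribution and horizon (Theorem 1). For non-constant $X$ with $m=E[1/X]<\infty$, its long-run boundary has an explicit form (Theorem 2). If $m<1$, utilization can approach one with finite mean delay. If $m\ge1$, the highest utilization with finite mean delay is
$$v_{\rm ex}=E\min(1,c/X),\qquad c=\frac{X_{\min}}{1-X_{\min}}.$$
For the distribution used to illustrate the bound in [5], this is about 42%. That bound allows 100%.

**End-to-end feedback (§4.4).** Suppose in addition that $m\ge1$, the support of $X$ is an interval, and the sender sees only the amounts delivered. The highest utilization with finite mean delay is then
$$v_{\rm ee}=\exp\Big(-\sum_{n\ge1}\frac1n\,E\Big(1-\frac{c^n}{X_1\cdots X_n}\Big)^+\Big),$$
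and a simple control law attains it (Theorem 3).

**State-dependent Multiplicative Factors (SMF) model (§6).** We give the exact region and the utilization limit for general stationary Markov link states with explicit feedback. No density or moment assumptions are needed (Theorems 4 and 5).

We then confine a driftless link with bounded log-factors to $[1,R]$. Let $u$ be $1-v_{\rm ex}$, or $1-v_{\rm ee}$ for end-to-end protocols with interval support. The least mean delay at underutilization $y<u$ is $R^{1-y/u+o(1)}$ (Theorem 6). The earlier lower bound on this delay stays below a constant independent of $R$.

## 2 Related Work

**Limits of congestion control.** The closest work is [5]. From it we take the model, the metrics, the load variable, the threshold law, and the constant $c$, which appears there as the largest load that can be held fixed. Our Theorems 1 and 4 replace the outer bounds in its Theorems 1 and 3 by exact regions. Teigen et al. [13] bound the latency spike caused by a capacity drop. Arun, Alizadeh and Balakrishnan [1] prove starvation among competing flows under delay jitter. Our zero-utilization result concerns one flow and has a different cause.

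**Inventory theory.** The queue corresponds to stock, capacity to demand, and the threshold law to a base-stock policy. Finding base-stock levels from marginal costs is classical [6], as is optimality of a myopic level that remains feasible [14]. Muharremoglu and Tsitsiklis [10] account for costs unit by unit under Markov-modulated demand. Our recursion adapts these ideas. Here costs are divided by the current capacity, so marginal costs can be infinite, and this produces the utilization limits.

**Queueing theory.** Under a fixed threshold, the load follows a recursion of the type studied by Letac [7]. Under regularity conditions its stationary tail is a power law [3, 4], which explains the role of $E[1/X]=1$ for that particular protocol. Our converse covers all protocols and does not use these tail theorems. We use Loynes's monotonicity argument [8], Spitzer's identity [12], and the duality between reflected and absorbed walks [11].

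**Implicit feedback.** Mansourifard, Javidi and Krishnamachari [9] study the tracking of a finite Markov chain from censored observations, without a carried-over queue. They give a dynamic program, heuristics and bounds. We borrow their description of a policy by its planned actions between full observations. Multiplying a delivery-rate estimate by a gain, as our end-to-end law does, is familiar from BBR [2].

## 3 Preliminaries

**Model.** We measure time in base round trips, so $T=1$ in the notation of [5]. In round $t$ the capacity is $\mu(t)>0$ and the sender transmits $s(t)\ge0$. The buffer is unlimited and $Q(0)=0$. The offered data, delivered data and remaining queue are
$$L(t)=Q(t-1)+s(t),\qquad D(t)=\min(L(t),\mu(t)),\qquad Q(t)=L(t)-D(t).$$
The protocol does not influence capacity. We write $X_t=\mu(t)/\mu(t-1)$, $Z_n=X_1\cdots X_n$ with $Z_0=1$, and $M_n=Z_1+\dots+Z_n$. As usual, $z^\pm=\max(\pm z,0)$.

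**Metrics.** The queuing delay is $q(t)=Q(t)/\mu(t)$ and the underutilization is $U(t)=1-D(t)/\mu(t)$. Their averages over rounds $1,\dots,t$ are $\bar q(t)$ and $\bar U(t)$. In terms of the *load* $\rho(t)=L(t)/\mu(t-1)$,
$$q(t)=\Big(\frac{\rho(t)}{X_t}-1\Big)^+,\qquad U(t)=\Big(1-\frac{\rho(t)}{X_t}\Big)^+,\qquad \rho(t)\ge q(t-1).\tag{1}$$
The last inequality is the only constraint on the load. A protocol has *finite delay* if $\limsup_t E\bar q(t)<\infty$. Its *utilization* is $1-\limsup_t E\bar U(t)$.

**Algorithms.** Let $\mathcal F_t$ contain the link history through round $t$ and the protocol's random seed, which is independent of the link. A protocol is *causal* if $s(t)$ is $\mathcal F_{t-1}$-measurable. This allows explicit feedback. The *threshold law* with threshold $C$ is
$$s(t)=\big(C\mu(t-1)-Q(t-1)\big)^+,\quad\text{equivalently}\quad\rho(t)=\max(C,q(t-1)).$$

**Definition 1.** The *achievable region* $\mathbb A_t$ is the closure of the set of $(x,y)\in\mathbb R^2$ such that some causal protocol has $E\bar q(t)\le x$ and $E\bar U(t)\le y$. The region $\mathbb A_\infty$ is defined in the same way using the two limits superior.

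These regions are convex, because the sender can choose between two protocols by an initial coin toss.

## 4 A Simple Link Model

In the MIF model, the $X_t$ are independent copies of a positive random variable $X$. A load $b$ gives expected delay and underutilization
$$x_1(b)=E(b/X-1)^+,\qquad y_1(b)=E(1-b/X)^+.$$
Theorem 1 of [5] says that every protocol lies on or above this curve. In our notation, it says $\mathbb A_t\subseteq\mathbb A_1$.

### 4.1 Performance Bound

Fix a weight $w>0$ on delay. Set $\phi_0=0$, and for $b>0$ define the *marginal price*
$$\phi_n(b)=E\Big[\frac1X\Big(\big(w+\phi_{n-1}^+(b/X-1)\big)\mathbf 1\{X<b\}-\mathbf 1\{X\ge b\}\Big)\Big].\tag{2}$$
The value $+\infty$ is allowed. The prices increase with $n\ge1$ to a limit $\phi_\infty$. Put
$$J_n(w)=1-\int_0^\infty\phi_n^-(b)\,db,\qquad \bar J_t=\frac1t\sum_{n=1}^tJ_n,\qquad\bar J_\infty=J_\infty.$$
Call $C\in[0,\infty)$ a *crossing point* of $\phi_n$ if $\phi_n\le0$ on $(0,C)$ and $\phi_n\ge0$ on $(C,\infty)$.

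**Theorem 1.** *In the MIF model, for every $1\le t\le\infty$,*
$$\mathbb A_t=\{(x,y)\in[0,\infty)^2:\ wx+y\ge\bar J_t(w)\text{ for all }w>0\}.\tag{3}$$
*For finite $t$, the value $\bar J_t(w)$ is attained by using a crossing point of $\phi_{t-i+1}$ as the threshold in round $i$. For $t=\infty$, it is attained by using a fixed crossing point of $\phi_\infty$. The regions decrease with $t$, and their intersection is $\mathbb A_\infty$.*

To interpret (2), consider one more unit of data at load $b$. If it is served, it reduces underutilization. Otherwise it adds delay and is forced on the next round, which matters only if that round would have declined it. Deleting the term $\phi_{n-1}^+$ recovers the earlier bound.

#### 4.1.1 Proof

Let $V_n(q)=\int_0^q\phi_n^+(b)\,db$, and read $\infty-1$ as $\infty$.

**Lemma 1.** *Let $1\le n\le\infty$.*

*(a) The price $\phi_n(b)$ is nondecreasing in $b$ and $n$, satisfies (2), and has a crossing point. Also $0\le J_n\uparrow J_\infty\le1$.*

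*(b) For $b\ge q\ge0$, with $q'=(b/X-1)^+$ and $U'=(1-b/X)^+$,*
$$E[wq'+U'+V_{n-1}(q')]\ge J_n+V_n(q).$$
*Equality holds if $b=\max(q,C)$ for a crossing point $C$ of $\phi_n$.*

*Proof.* See Appendix A. ∎

Let $z_i=E[wq(i)+U(i)]$. Conditioning on $\mathcal F_{i-1}$ and using (1), we get
$$z_i+EV_{n-1}(q(i))\ge J_n+EV_n(q(i-1)).\tag{4}$$
Apply this with $n=t-i+1$ for $i=t,t-1,\dots,1$ in turn. Only additions of nonnegative terms are involved, so infinite values cause no difficulty. Since $V_0=0$ and $q(0)=0$,
$$z_1+\dots+z_t\ge t\bar J_t,$$
with equality for the stated thresholds. Letting $t\to\infty$ gives $wx+y\ge J_\infty$ on $\mathbb A_\infty$.

Now use a fixed crossing point of $\phi_\infty$. Then (4) is an equality with $n=\infty$, so
$$z_1+\dots+z_t+EV_\infty(q(t))=tJ_\infty.$$
Thus $wE\bar q(t)+E\bar U(t)\le J_\infty$ for every $t$.

The two averages also converge separately. To see this, run the same law from an empty queue starting one round later. By (1), its load is never larger than the original load. Its behavior in round $t+1$ has the distribution of the original round $t$. Hence $Eq(t)$ is nondecreasing and $EU(t)$ is nonincreasing. Their limits form a point of $\mathbb A_\infty$ with $wx+y=J_\infty$.

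We have shown that $\min_{\mathbb A_t}(wx+y)=\bar J_t(w)$. The set $\mathbb A_t$ is closed, convex and upward closed. Any point outside it is therefore strictly separated from it by a nonnegative normal. Since $\mathbb A_t\subseteq[0,\infty)^2$, slightly increasing both coordinates of the normal preserves the separation. Rescaling the normal to $(w,1)$ proves (3). The last assertion follows from $\bar J_t\uparrow J_\infty$. ∎

### 4.2 How Much of the Earlier Bound Is Achievable?

For the rest of §4, assume that $X$ is non-constant and $m=E[1/X]<\infty$. Let $X_{\min}$ and $X_{\max}\le\infty$ be its essential bounds. Put $c=X_{\min}/(1-X_{\min})$ if $X_{\min}<1$, and $c=\infty$ otherwise. Note that $m\ge1$ forces $X_{\min}<1$.

A threshold $C\le c$ keeps the load equal to $C$, because $C/X-1\le C$ almost surely. For general $C$, define
$$\rho_C=\sup_{n\ge0}\Big(\frac C{Z_n}-\sum_{i=0}^{n-1}\frac1{Z_i}\Big),\qquad x_\infty(C)=Ex_1(\rho_C),\qquad y_\infty(C)=Ey_1(\rho_C).$$

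**Theorem 2.** *In the MIF model with non-constant $X$ and $m<\infty$:*

1. *If $m\ge1$, then $(x,y)\in\mathbb A_\infty$ if and only if $x\ge x_1(C)$ and $y\ge y_1(C)$ for some $C\in[0,c]$. In particular, the highest utilization with finite delay is $v_{\rm ex}=E\min(1,c/X)$.*
2. *If $m<1$, then $x_\infty(C)$ is always finite, and $(x,y)\in\mathbb A_\infty$ if and only if $x\ge x_\infty(C)$ and $y\ge y_\infty(C)$ for some $C\ge0$.*
3. *For finite $b\in[X_{\min},X_{\max}]$, the point $(x_1(b),y_1(b))$ belongs to $\mathbb A_\infty$ if and only if $b\le c$.*

The first case rests on the following lemma. It rules out even occasional overloads at any positive frequency.

**Lemma 2.** *If $m\ge1$, every causal protocol with finite delay satisfies $\sum_tP(\rho(t)\ge c+\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof of Lemma 2 and Theorem 2.* See Appendices B.1 and B.2. ∎

### 4.3 Optimal Control Law

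The discounted analysis in [5] leaves the threshold implicit. For the long-run objective $wx+y$, we can relate it to $w$ directly.

**Corollary 1.** *Assume the hypotheses of Theorem 2. If $m\ge1$ and $C_1$ minimizes $wx_1+y_1$, then the threshold $\min(c,C_1)$ is optimal. If $m<1$, each $C\in(X_{\min},X_{\max})$ is optimal for the weight*
$$w(C)=\frac{E\sum_{n=1}^{\tau}Z_n^{-1}\mathbf 1\{M_n\ge C\}}{E\sum_{n=1}^{\tau}Z_n^{-1}\mathbf 1\{M_n<C\}},\qquad\tau=\inf\{n\ge1:M_n+CZ_n\ge C\}.\tag{5}$$

*Proof.* The first claim follows from Theorem 2 and convexity of $wx_1+y_1$. For the second, see Appendix B.2. ∎

### 4.4 Extension: End-to-End Feedback

Call a protocol *end-to-end* if $s(t)$ depends only on its seed, $\mu(0)$, and $D(1),\dots,D(t-1)$. Such a sender can compute the queue length. It learns $\mu(t)$ when round $t$ is *saturated*, meaning $\mu(t)<L(t)$. Otherwise it learns only that $\mu(t)\ge L(t)$. We set $D(0)=\mu(0)$.

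**Theorem 3.** *In the MIF model, suppose that $X$ is non-constant, its support is an interval, and $1\le m<\infty$. The highest utilization of an end-to-end protocol with finite delay is*
$$v_{\rm ee}=E\inf_{n\ge0}\frac{c^n}{Z_n}=\exp\Big(-\sum_{n\ge1}\frac1nE\big(1-c^n/Z_n\big)^+\Big).$$
*It is attained by $s(t)=cD(t-1)-Q(t-1)$, which keeps $q(t)\le c$. Moreover, $v_{\rm ee}>0$ if and only if $c>0$ and $E\log X<\log c$.*

A sender that keeps increasing its load by a factor above $c$ cannot exclude that capacity is only just keeping pace. It therefore risks the overloads forbidden by Lemma 2. The next lemma makes this quantitative. Define
$$\kappa_N(g)=E\min_{0\le n\le N}\frac{g^n}{Z_n},$$
so that $\kappa_1(c)=v_{\rm ex}$ and $\kappa_N(c)\downarrow v_{\rm ee}$.

**Lemma 3.** *Suppose the support of $X$ is an interval, $c<g<X_{\max}$ and $N\ge1$. There are $\epsilon>0$ and $K<\infty$, depending only on $g$, $N$ and the law of $X$, with the following property. Let $F\in\mathcal F_t$ be an event on which, given $\mathcal F_t$, the ratios $X_{t+1},\dots,X_{t+N}$ are independent copies of $X$. Then every end-to-end protocol satisfies*
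$$E[U(t+N);F]\ge(1-\kappa_N(g))P(F)-K\sum_{n=1}^NP\big(F,\ \rho(t+n)\ge c+\epsilon\big).$$
*For $N=1$, this holds for all causal protocols and needs no assumption on the support.*

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 3.* If $c\ge X_{\max}$, then $v_{\rm ee}=1$ and the upper bound is trivial. Otherwise, Lemmas 2 and 3 give $\liminf_tEU(t)\ge1-\kappa_N(g)$. Let $g\downarrow c$ and then $N\to\infty$.

The stated law offers $L(t)=cD(t-1)\le c\mu(t-1)$, so $q(t)\le c$. If $Q(t)>0$, then $D(t)=\mu(t)$ and hence $Q(t)\le cD(t)$. Its sending rate is therefore always nonnegative. It delivers
$$D(t)=\min(cD(t-1),\mu(t))=\min_{0\le n\le t}c^n\mu(t-n).$$
Reversing the order of the factors gives $E[1-U(t)]=\kappa_t(c)\to v_{\rm ee}$.

If $c=0$, both expressions for $v_{\rm ee}$ vanish. For $c>0$, we use Spitzer's identity [12]: for any random walk $\Sigma_n$ with $\Sigma_0=0$ and any $0<z<1$,
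$$\sum_{N\ge0}z^NE\,e^{-\max_{0\le n\le N}\Sigma_n}=\exp\Big(\sum_{n\ge1}\frac{z^n}nE\,e^{-\Sigma_n^+}\Big).$$
Take $\Sigma_n=\log(Z_n/c^n)$, multiply by $1-z=\exp(-\sum_n z^n/n)$, and let $z\uparrow1$. This gives the second expression.

Finally, $v_{\rm ee}>0$ exactly when $\sup_n\Sigma_n<\infty$ with positive probability. The increments are non-constant and bounded below, so this happens exactly when their mean is negative. ∎

## 5 Implications

**The limit applies to links without drift.** If $X$ is non-constant and $E\log X\le0$, Jensen's inequality gives $m>1$. The table evaluates our formulas for the illustrative distribution and the synthetic trace distribution of [5]. In both cases, the earlier bound permits full utilization at finite delay.

| $X$ | $m$ | $c$ | $v_{\rm ex}$ | $v_{\rm ee}$ |
|---|---|---|---|---|
| $\mathrm{Unif}(0.27,2)$ | 1.16 | 0.37 | 0.42 | 0 |
| $e^{\mathrm{Unif}(-1,1)}$ | 1.18 | 0.58 | 0.62 | 0 |

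These are limits on long-run expectations. A finite trace can show higher utilization with moderate delay.

**Explicit feedback can be necessary.** Under the hypotheses of Theorem 3, suppose $E\log X=0$ and $0<X_{\min}\le1/2$. Then explicit feedback gives positive utilization with bounded delay. Every end-to-end protocol with finite delay has utilization zero.

## 6 A General Markovian Link Model

Let the link have a state $S(t)$ in a standard Borel space $\mathbf S$, included in the history $\mathcal F_t$. Given $\mathcal F_{t-1}$, the pair $(X_t,S(t))$ has a law depending only on $S(t-1)$. We write $E_k$ for expectation from state $k$, and $(X,S')$ for the first transition. As in [5], $S(0)$ has a stationary distribution $\lambda$.

This formulation contains the SMF model of [5], and we keep that name. It also contains their prediction model, by taking the state to be the ratio of predicted to current capacity.

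### 6.1 Performance Bound

Set $\phi_0=0$ and define
$$\phi_n(k,b)=E_k\Big[\frac1X\Big(\big(w+\phi_{n-1}^+(S',b/X-1)\big)\mathbf 1\{X<b\}-\mathbf 1\{X\ge b\}\Big)\Big].\tag{6}$$
Let $\phi_\infty=\lim_n\phi_n$, and put
$$j_n(k)=1-\int_0^\infty\phi_n^-(k,b)\,db,\qquad J_n(w)=\int j_n\,d\lambda.$$

**Theorem 4.** *In the SMF model, all conclusions of Theorem 1 hold with these $J_n$. The threshold in round $i$ is a measurably chosen crossing point of $\phi_{t-i+1}(S(i-1),\cdot)$. For $t=\infty$ it is $C(S(i-1))$, where $C(k)$ is a measurably chosen crossing point of $\phi_\infty(k,\cdot)$.*

*Proof.* Appendix A proves Lemma 1 for each state $k$, with $j_n(k)$ in place of $J_n$ and $V_n(k,q)=\int_0^q\phi_n^+(k,b)\,db$. Since $S(i-1)$ has law $\lambda$, taking expectations gives
$$z_i+EV_{n-1}(S(i),q(i))\ge J_n+EV_n(S(i-1),q(i-1)).$$
This replaces (4), and $V_n(k,0)=0$ for every $k$. The comparison with a later start remains valid because the sequence $(S(t-1),X_t)$ is stationary. The rest of §4.1.1 is unchanged. ∎

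Up to closure, the set in Theorem 3 of [5] is again $\mathbb A_1$.

### 6.2 Is Full Utilization Achievable?

Define
$$G(k,b)=E_k\sum_{n\ge1}\frac{\mathbf 1\{M_n<b\}}{Z_n},\qquad c(k)=\sup\big(\{0\}\cup\{b>0:G(k,b)<\infty\}\big).$$
Thus $G(k,b)$ is the expected total delay cost of a unit of data at position $b$ in the load.

**Theorem 5.** *In the SMF model, the supremum of utilization over causal protocols with finite delay is*
$$E\min\big(1,\ c(S(0))/X_1\big).$$

*Proof.* See Appendix C.1. ∎

### 6.3 Optimal Control Law

Suppose $\mathbf S$ is finite, with transition probabilities $P_{kj}$ and integer capacities $1\le\mu_k\le R$. By (6), the rescaled price $\psi(k,z)=\phi_\infty(k,z/\mu_k)/\mu_k$ satisfies
$$\psi(k,z)=\sum_{j:\mu_j<z}P_{kj}\Big(\frac w{\mu_j}+\psi^+(j,z-\mu_j)\Big)-\sum_{j:\mu_j\ge z}\frac{P_{kj}}{\mu_j}.$$
The right side uses only arguments at most $z-1$. By induction, $\psi(k,\cdot)$ is constant on $(z-1,z]$ for each integer $z\ge1$. It is also positive beyond $R$.

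One pass over $z=1,\dots,R$ therefore gives the exact optimal thresholds and $J_\infty(w)$ in $O(|\mathbf S|^2R)$ arithmetic operations. The evaluation in [5] approximates the thresholds by crossing points of $\phi_1$.

### 6.4 Implications for Links with Bounded Capacity

When capacity is bounded above and away from zero, full utilization is possible with finite delay. We now show that the limits of §4 still determine how large that delay must be.

Let $X$ be non-constant, with $E\log X=0$ and $|\log X|\le\beta$. For independent copies $\xi_t$ of $X$, let
$$\mu(t)=\min\{R,\max\{1,\mu(t-1)\xi_t\}\},$$
started in stationarity. Define $c$, $v_{\rm ex}$ and $v_{\rm ee}$ from $X$ as in §4. For a class of protocols, let $x_R^*(y)$ be the infimum of $\limsup_t E\bar q(t)$ subject to $\limsup_t E\bar U(t)\le y$.

**Theorem 6.** *On this link, consider either all causal protocols, with $u=1-v_{\rm ex}$, or end-to-end protocols, with $u=1-v_{\rm ee}$. In the second case assume that the support of $X$ is an interval. For each fixed $0\le y<u$,*
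$$\lim_{R\to\infty}\frac{\log x_R^*(y)}{\log R}=1-\frac yu.$$
*For each fixed $y>u$, we have $x_R^*(y)\le c$ for all large $R$.*

*Proof.* See Appendix C.2. ∎

By comparison, the load $X_{\max}$ shows that $\mathbb A_1$ contains $(X_{\max}/X_{\min},0)$ for every $R$. The earlier bound can thus understate the necessary delay by a factor $R^{1-o(1)}$.

## 7 Discussion

**The delay metric.** Following [5], we measure delay by $Q(t)/\mu(t)$. This ratio gives much weight to deep fades. Packet waiting times, delay percentiles and buffers that drop data may have different limits.

**Feedback.** Our end-to-end sender sees one delivered amount per round. Packet spacing within a round may carry more information and lies outside the model. For these senders we have found the utilization limit and the delay exponent. Their complete trade-off curve remains open when $v_{\rm ee}>0$.

## 8 Conclusion

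Charging queued data for its effect on later rounds turns the bound of [5] into an exact description of achievable performance. For non-constant I.I.D. factors with $1\le E[1/X]<\infty$, the largest possible capacity drop fixes the highest sustainable load. On the bounded links of §6.4, utilization beyond the corresponding limit costs a power of the link's dynamic range.

## A Proof of Lemma 1

We work in the SMF model. The MIF model is the case of one state.

**(a)** The subtracted term in (6) is $E_k[X^{-1};X\ge b]$. It is at most $1/b$, and its integral over $b>0$ equals one. Hence $\phi_n$ is well defined and jointly measurable, and $0\le j_n\le1$.

If $\phi_{n-1}$ is nondecreasing in $b$, so is the integrand in (6). The recursion is also monotone in $\phi_{n-1}^+$, and $\phi_0^+\le\phi_1^+$. Both monotonicity claims follow by induction. Monotone convergence gives (6) for $n=\infty$, and dominated convergence gives $j_n\uparrow j_\infty$.

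For large $b$ we have $\phi_n(k,b)\ge\phi_1(k,b)>0$. Therefore
$$\sup\big(\{0\}\cup\{b\in\mathbb Q_{>0}:\phi_n(k,b)<0\}\big)$$
is a finite crossing point, measurable in $k$.

**(b)** For fixed $(X,S')$, direct integration gives
$$\int_0^b\frac{\mathbf 1\{X\ge z\}}X\,dz=1-U',$$
$$\int_0^b\frac{\mathbf 1\{X<z\}}X\big(w+\phi_{n-1}^+(S',z/X-1)\big)\,dz=wq'+V_{n-1}(S',q').$$
Applying Tonelli's theorem to each,
$$W_n(k,b):=E_k[wq'+U'+V_{n-1}(S',q')]=1+\int_0^b\phi_n(k,z)\,dz.\tag{7}$$
The right side equals
$$j_n(k)+V_n(k,b)+\int_b^\infty\phi_n^-(k,z)\,dz,$$
which is at least $j_n(k)+V_n(k,q)$. If $b=\max(q,C)$, the last integral vanishes and $V_n(k,b)=V_n(k,q)$. ∎

## B MIF Model Proofs

### B.1 Proof of Lemma 2

We first show that an overload can grow to any size, whatever the value of $m$. Suppose $X_{\min}<1$. Choose $a\in(X_{\min},1)$ with $c':=a/(1-a)<c+\epsilon$. If $X_t\le a$, then (1) gives
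$$\rho(t+1)-c'\ge(\rho(t)-c')/a.$$
Thus for every $K$ there is an integer $r$ such that, for all $t$,
$$P(\rho(t+r)\ge K)\ge P(X\le a)^r\,P(\rho(t)\ge c+\epsilon).\tag{8}$$

Now let $m\ge1$ and $Y=1/(mX)$. This variable is non-constant with mean one, so $\zeta=1-E\sqrt Y>0$. Put $K=2/\zeta$ and $\chi(z)=(z-\sqrt{Kz})^+$. The function $\chi$ is nondecreasing, 1-Lipschitz, at most $z$, and zero on $[0,K]$. For $z\ge K$,
$$E\chi\big((z/X-1)^+\big)\ge E\chi(zY)-1\ge\chi(z)+\zeta\sqrt{Kz}-1\ge\chi(z)+1.$$
For $z<K$, the left side is at least $0=\chi(z)$. Since $\rho(t)\ge q(t-1)$, it follows that
$$E\chi(q(t))\ge E\chi(q(t-1))+P(\rho(t)\ge K).$$
Hence $Eq(t)\ge\sum_{i\le t}P(\rho(i)\ge K)$. If this series diverged, $E\bar q(t)$ would tend to infinity. So it converges, and (8) completes the proof. ∎

### B.2 Proof of Theorem 2 and Corollary 1

The functions $x_1$ and $y_1$ are convex and $m$-Lipschitz. The first is strictly increasing on $[X_{\min},\infty)$ and tends to infinity. The second is strictly decreasing on $[0,X_{\max}]$ and tends to zero.

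**Part 1.** Let $(x,y)\in\mathbb A_\infty\subseteq\mathbb A_1$. By Jensen's inequality, continuity and the growth of $x_1$, there is a $b$ with $x\ge x_1(b)$ and $y\ge y_1(b)$. Every protocol satisfies
$$EU(t)\ge y_1(c+\epsilon)\,P(\rho(t)<c+\epsilon).$$
Lemma 2 and $\epsilon\downarrow0$ give $y\ge y_1(c)$, so $C=\min(b,c)$ works. Conversely, every constant load $C\le c$ is feasible.

**Part 2.** Under threshold $C$, we have $\rho(1)=C$ and $\rho(t+1)=\max(C,\rho(t)/X_t-1)$. Unroll this recursion and reverse the factors. Then $\rho(t+1)$ has the law of the supremum defining $\rho_C$, restricted to $n\le t$. Consequently $Eq(t)\to x_\infty(C)$ and $EU(t)\to y_\infty(C)$.

We have $\rho_0=0$, and for $C'\ge C$,
$$0\le E[\rho_{C'}-\rho_C]\le(C'-C)\sum_{n\ge0}m^n.$$
So $x_\infty$ and $y_\infty$ are finite and continuous.

Next, fix $C\in(X_{\min},X_{\max})$. Induction in (2) shows that $\phi_\infty(b)$ is Lipschitz in $w$ with constant $m/(1-m)$, and that
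$$wE[X^{-1};X<b]\le\phi_\infty(b)+E[X^{-1};X\ge b]\le\frac{wm}{1-m}.$$
Thus $\phi_\infty(C)$ is negative for small $w$ and positive for large $w$. It vanishes for some $w>0$, and Theorem 1 shows that $C$ is optimal for this weight.

To identify the weight, note that $\phi_\infty^+(b)=\phi_\infty(b)\mathbf 1\{b>C\}$. Substitute (2) into itself repeatedly, starting at $C$. The successive arguments are $(C-M_n)/Z_n$, and substitution stops at time $\tau$. Since $\phi_\infty$ is bounded, the remainder after $N$ substitutions is $O(m^N)$. Therefore
$$0=E\sum_{n=1}^\tau Z_n^{-1}\big(w\mathbf 1\{M_n<C\}-\mathbf 1\{M_n\ge C\}\big),$$
which is (5).

Finally, let $(x,y)\in\mathbb A_\infty$. Take the largest $C\in[X_{\min},X_{\max}]$ with $x_\infty(C)\le x$. It exists and is finite, since $x_\infty(X_{\min})=0$ and $x_\infty\ge x_1$. If $C=X_{\max}$, then $y_\infty(C)=0\le y$. Otherwise each $C'\in(C,X_{\max})$ is optimal for some weight and has $x_\infty(C')>x$. This forces $y\ge y_\infty(C')$. Let $C'\downarrow C$.

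**Part 3.** A constant load proves sufficiency. For $m\ge1$, necessity follows from Part 1 and strict monotonicity of $y_1$.

For $m<1$, suppose $x_\infty(C)\le x_1(b)$ and $y_\infty(C)\le y_1(b)$. Jensen's inequality for $x_1$ gives $E\rho_C\le b$. Then
$$y_1(b)\le y_1(E\rho_C)\le Ey_1(\rho_C)\le y_1(b).$$
So $E\rho_C=b$, and equality holds in Jensen's inequality. If $C\le c$, this gives $b=C\le c$.

If $C>c$, then $\rho_C$ is unbounded by (8). Equality in Jensen's inequality makes $y_1(\rho_C)$ almost surely an affine function of $\rho_C$. That function must be zero, because $y_1$ vanishes at infinity. Hence $\rho_C\ge X_{\max}\ge b=E\rho_C$. This makes $\rho_C$ constant, a contradiction. ∎

### B.3 Proof of Lemma 3

For $N=1$, take $\epsilon=g-c$ and $K=1$, and use
$$E[U(t+1)\mid\mathcal F_t]\ge y_1(g)-\mathbf 1\{\rho(t+1)\ge g\}\quad\text{on }F.$$

For general $N$, condition on $F$ and relabel time so that $t=0$. Choose $g'\in(g,X_{\max})$ so close to $g$ that $\epsilon:=g(g/g')^N-c>0$. Since $X_{\min}\le c$ and the support is an interval, $p=P(g\le X\le g')>0$.

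For $0\le i<N$ and $1\le n\le N-i$, let $L_i(n)$ be the data the protocol would offer in round $i+n$ if rounds $i+1,\dots,i+n-1$ were unsaturated. In those rounds it would observe exactly what it offered. Therefore $L_i(n)$ is $\mathcal F_i$-measurable. Let $A_i$ be the event that $L_i(n)>g^n\mu(i)$ for some such $n$.

On $A_i$, take the least such $n$. With conditional probability at least $p^N$, the next $n-1$ factors all lie in $[g,g']$. Those rounds are then unsaturated, by induction, because $\mu(i+l)\ge g^l\mu(i)\ge L_i(l)$ for $1\le l<n$. It follows that
$$\rho(i+n)>g^n/(g')^{n-1}\ge c+\epsilon.$$
Summing over $i$,
$$P\Big(\bigcup_iA_i\Big)\le Np^{-N}\sum_{n=1}^NP(\rho(n)\ge c+\epsilon).\tag{9}$$

Outside this union, we claim that $D(N)\le g^{N-i}\mu(i)$ for every $0\le i\le N$. We use downward induction, the case $i=N$ being immediate. Let $j$ be the first saturated round strictly between $i$ and $N$, or $j=N$ if there is none. Then
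$$L(j)=L_i(j-i)\le g^{j-i}\mu(i).$$
If $j=N$, the claim follows from $D(N)\le L(N)$. Otherwise $\mu(j)<L(j)$, and it follows from the claim for $j$.

Dividing by $\mu(N)$, we see that outside the union $1-U(N)$ is at most $\min_i g^{N-i}\mu(i)/\mu(N)$. This minimum has mean $\kappa_N(g)$. Together with (9), this proves the lemma with $K=Np^{-N}$. ∎

## C SMF Model Proofs

### C.1 Proof of Theorem 5

By Theorem 4, the infimum of underutilization over protocols with finite delay is $\lim_{w\downarrow0}J_\infty(w)$. We compute the limiting price on each side of $c(k)$.

**Below $c(k)$.** Conditioning on the first transition gives
$$G(k,b)=E_k\big[X^{-1}\big(1+G(S',b/X-1)\big);X<b\big].$$
By induction in (6),
$$0\le\phi_\infty(k,b)+E_k[X^{-1};X\ge b]\le wG(k,b).$$
For $b<c(k)$, therefore, $\phi_\infty^-(k,b)\to E_k[X^{-1};X\ge b]$ as $w\downarrow0$.

**Above $c(k)$.** Let $b>b_0>c(k)$. Put $q_i=(b-M_i)^+/Z_i$, the delay in round $i$ if the initial load is $b$ and nothing more is sent. Equation (7) gives $W_\infty\ge0$ and $V_\infty\ge(W_\infty-1)^+$. Hence
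$$W_\infty(k,b)\ge E_k\big[\mathbf 1\{M_1<b_0\}\big(wq_1-1+W_\infty(S(1),q_1)\big)\big].$$
Repeating this step along the decreasing events $\{M_i<b_0\}$ gives, for every $n$,
$$W_\infty(k,b)\ge E_k\sum_{i=1}^n\mathbf 1\{M_i<b_0\}(wq_i-1).$$

Let $\delta=w(b-b_0)$. On $\{M_i<b_0\}$,
$$wq_i-1\ge\frac\delta{2Z_i}-\mathbf 1\{Z_i>\delta/2\}.$$
At most $2b_0/\delta$ indices satisfy both $M_i<b_0$ and $Z_i>\delta/2$. Thus
$$W_\infty(k,b)\ge\frac\delta2G(k,b_0)-\frac{2b_0}\delta=\infty.$$
By (7) and monotonicity, $\phi_\infty(k,b)=\infty$ for every $w>0$.

Dominated convergence now gives
$$1-\lim_{w\downarrow0}J_\infty(w)=\int\!\!\int_0^{c(k)}E_k[X^{-1};X\ge b]\,db\,\lambda(dk)=E\min\big(1,c(S(0))/X_1\big).\qquad∎$$

### C.2 Proof of Theorem 6

Put $h=\log R$ and $H(t)=\log\mu(t)$. All $o(1)$ terms refer to $R\to\infty$ and are uniform in $t$.

**Stationary distribution.** One exists because $H$ is a Feller chain on $[0,h]$. For $0<z\le h$, the event $H(t)\ge z$ is the same as $H(t-1)\ge z-\log\xi_t$. Iterating backwards, $P(H(t)\ge z)$ is the probability that a walk from $z$, with steps distributed as $-\log X$, leaves $(0,h]$ at the lower end. The walk has mean zero and overshoots by at most $\beta$. Optional stopping gives
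$$\big|P(H(t)\ge z)-(1-z/h)\big|\le\beta/h.\tag{10}$$

**Upper bound.** Let $\hat\mu=\mu$ for explicit feedback and $\hat\mu=D$ for end-to-end feedback. For $0<\theta\le1$, put $\Theta=R^\theta$ and offer
$$L(t)=\max\{Q(t-1),\ c\hat\mu(t-1),\ \Theta\}.$$
Since $\mu(t)\ge X_{\min}\mu(t-1)$, we have $c\mu(t-1)-\mu(t)\le c\mu(t)$. Induction gives $Q(t)\le c\mu(t)+\Theta$, so $q(t)\le c+\Theta$. Also $U(t)=0$ whenever $\mu(t)\le\Theta$. Taking $\theta=1$ settles $y=0$.

For $\theta<1$, we claim that for all sufficiently large $t$,
$$EU(t)\le(1-\theta)u+o(1).\tag{11}$$
In the end-to-end case with $c\le1$, we have $u=1$, and this follows from (10).

Otherwise, take $N=1$ for explicit feedback and $N=\lceil h/\log c\rceil$ for end-to-end feedback. For $t\ge N$,
$$D(t)\ge\min_{0\le n\le N}c^n\mu(t-n).$$
In the end-to-end case, this comes from iterating $D(t)\ge\min(cD(t-1),\mu(t))$ and noting that terms with $n>N$ exceed $R$.

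Since $N=O(h)$, Kolmogorov's inequality shows that the partial sums of $\log\xi_{t-N+1},\dots,\log\xi_t$ stay within $h^{2/3}$ of zero with probability $1-o(1)$. On that event there are two cases to consider.

- If $H(t-N)\in[h^{2/3},\theta h-h^{2/3}]$, then $U(t)=0$.
- If $H(t-N)\in[\theta h+h^{2/3},h-h^{2/3}]$, the capacity limits are inactive during these rounds. Then $U(t)\le1-\min_{0\le n\le N}c^n/(\xi_t\cdots\xi_{t-n+1})$. This bound is nonnegative, is independent of $H(t-N)$, and has mean $1-\kappa_N(c)\le u$.

By (10), the two intervals have probabilities $\theta+o(1)$ and $1-\theta+o(1)$. This proves (11).

For $0<y<u$, any $\theta\in(1-y/u,1)$ now gives $x_R^*(y)\le c+R^\theta$ for large $R$. For $y>u$, the same argument with $\Theta=0$ and $\theta=0$ gives $x_R^*(y)\le c$.

**Lower bound: overloads are frequent.** Fix $0<\theta<1-y/u$. Since $u>0$, we have $c<X_{\max}$. Choose $N$ and $g\in(c,X_{\max})$, independent of $R$, such that
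$$(1-\theta)(1-\kappa_N(g))>y.$$
For explicit feedback take $N=1$. Take $\epsilon$ and $K$ from Lemma 3, and define
$$O_t=\{\rho(t)\ge c+\epsilon,\ H(t-1)\ge\theta h\}.$$
On $F=\{\theta h+N\beta\le H(t)\le h-N\beta\}$, the capacity limits are inactive for $N$ rounds and $H$ stays at least $\theta h$. Lemma 3 and (10) give
$$EU(t+N)\ge(1-\theta)(1-\kappa_N(g))-o(1)-K\sum_{n=1}^NP(O_{t+n}).$$
So there is $\delta>0$ such that, for all large $R$, every protocol in the class that meets the target $y$ satisfies
$$\liminf_{t\to\infty}\frac1t\sum_{i\le t}P(O_i)\ge\delta.\tag{12}$$

**Lower bound: overloads are expensive.** In this step, $Z_n$ and $M_n$ are formed from independent copies $\xi_1,\xi_2,\dots$ of $X$. Fix $\eta>0$ and let $\Lambda=EX^{-\eta}\ge1$. Let $\tilde P$ reweight each factor by $\xi^{-\eta}/\Lambda$. Then
$$\tilde E\log\xi=E[(X^{-\eta}-1)\log X]/\Lambda<0,$$
so $M_\infty<\infty$ almost surely under $\tilde P$.

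Moreover, $p:=\tilde P(M_\infty<c+\epsilon/2)>0$. To see this, choose $a\in(X_{\min},1)$ with $a/(1-a)<c+\epsilon/2$, and choose $B$ with $\tilde P(M_\infty\le B)>0$. With positive probability, the first $r$ factors are at most $a$ and the series formed from the remaining factors is at most $B$. Then $M_\infty\le a/(1-a)+a^rB$, which is below $c+\epsilon/2$ for large $r$.

Let $\nu$ be the first $n$ with $Z_n\le e^\beta R^{-\theta}$, and let
$$A=\{\nu\le h^2,\ M_\nu<c+\epsilon/2\}.$$
By the law of large numbers, $\tilde P(A)\ge p/2$ for large $R$. Since $Z_n\ge R^{-\theta}$ for $n\le\nu$,
$$P(A)=\tilde E[Z_\nu^\eta\Lambda^\nu;A]\ge\frac p2R^{-\eta}.$$

Suppose $O_t$ occurs and the factors $\xi_t,\xi_{t+1},\dots$, which are independent of $O_t$, realize $A$. For $n\le\nu$ we have $\mu(t-1)Z_n\ge1$, so induction gives $\mu(t-1+n)\le\mu(t-1)Z_n$. At least $\epsilon\mu(t-1)/2$ data therefore remains after these $\nu$ rounds, and
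$$q(t-1+\nu)\ge\frac\epsilon2e^{-\beta}R^\theta.$$
It follows that
$$\sum_{1\le n\le h^2}Eq(t-1+n)\ge\frac{p\epsilon}4e^{-\beta}R^{\theta-\eta}P(O_t).$$
Averaging over $t$ and using (12),
$$x_R^*(y)\ge\frac{\delta p\epsilon e^{-\beta}}4\cdot\frac{R^{\theta-\eta}}{(\log R)^2}.$$
Take logarithms, divide by $\log R$, and let $R\to\infty$. Letting $\eta\downarrow0$ and $\theta\uparrow1-y/u$ completes the proof. ∎
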